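# A short termination proof and a correction for the constrained incremental bundle method in nonsmooth convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Pang, Lv and Wang proposed an incremental bundle method for nonsmooth convex semi-infinite programs and stated that it terminates with an approximate optimality certificate. We give a short analysis under their standing assumptions: bounded subgradients and an objective bounded below. Every run has finitely many serious steps and bundle resets. It stops with the certificate unless it stays at a center whose constraint violation exceeds five times the current oracle accuracy. The original proof excludes such centers by a bound that it uses but does not assume, so we recover the theorem whenever that bound holds. An example with a strictly feasible start shows that the unrestricted statement is false. After one threshold in the published algorithm is changed, termination holds from every starting point.

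**Keywords** Semi-infinite programming · Bundle method · Inexact oracle · Finite termination

## 1 Introduction

Semi-infinite programs (SIPs) arise when a decision must satisfy a constraint for every value of a parameter, as in robust optimization and filter design. We consider the nonsmooth convex SIP

$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad h(x):=\max_{y\in Y}c(x,y)\le 0, \tag{1.1}
$$

in which $h$ can be evaluated only to a prescribed accuracy $\omega>0$.

Several kinds of bundle methods bear on (1.1). Methods based on an improvement function handle the constraint without a penalty parameter [8, 15]. Incremental methods avoid the full evaluation of a maximum [5, 6], and the convergence results of [6] were corrected and strengthened by Kiwiel [9]. A general theory for inexact oracles is given in [3]. Pang, Lv and Wang [13] combined these techniques, and related methods for nonconvex problems followed in [11, 12].

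The main result of [13], its Theorem 4.1, states that the method stops after finitely many iterations with the approximate optimality certificate (4.2) below. We know of no proof other than the original one. That proof, in Lemmas 4.1 and 4.2 of [13], uses the bound

$$
h(\hat x)\le 2\omega+\delta \tag{1.2}
$$

for the current center $\hat x$, accuracy $\omega$ and descent parameter $\delta$. The bound is true at the moment a center is accepted. It need not hold at the starting point, or after $\omega$ and $\delta$ have been reduced. In fact, **the theorem is false as literally stated**. Under the standing assumptions of [13], we establish the following.

- The unchanged method satisfies the full conclusion of the theorem whenever (1.2) holds along the run. The weaker bound $h(\hat x)\le5\omega$ suffices (Theorem 4.1).
- With one threshold changed, the conclusion holds without any such bound (Theorem 4.2). The change has no effect while (1.2) holds.
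- The unchanged method can loop forever, even with an exact oracle and a strictly feasible start (Example 1).

The proof consists of one chain of inequalities and three short lemmas. The main simplification is to measure progress by $f+\max\{h,0\}$ instead of $f$. The infeasibility of the old center then cancels, and the remaining decrease is exactly the slack in the parameter condition of [13]. This function is the classical penalty function [16] with weight one, and it appears only in the analysis.

For null steps we use the compactness argument of Cheney and Goldstein [2] and Kelley [7], which is also familiar in semi-infinite programming (see, e.g., [1]). It treats objective and constraint cuts together, and it replaces the study of the optimal values of successive subproblems in [13]. Analyses that track those values can yield rates and allow cut aggregation [4, 10], but neither is needed here. For resets, we turn the limit argument of [13, Lemma 4.5] into one inequality, which is also uniform over the centers. No lemma of [13] is invoked.

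Section 2 fixes the assumptions and the model, and Sect. 3 states the method. The proofs are in Sect. 4 and the counterexample is in Sect. 5.

## 2 Preliminaries

### 2.1 Assumptions and the inner subproblem

We work throughout under the following assumption, which is part of the setting of [13]. Closedness and convexity of $X$ are implicit there in the use of the subproblem and its optimality conditions.

**Assumption 1** The set $X\subseteq\mathbf R^n$ is nonempty, closed and convex, and $Y$ is nonempty and compact. The functions $f$ and $c(\cdot,y)$ are convex, $c(x,\cdot)$ is upper semicontinuous, and $f$ is bounded below on $X$. At each point of $X$, the oracle returns subgradients of $f$ and $c(\cdot,y)$ of norm at most $L$.

Given $x\in X$ and the current accuracy $\omega$, the inner solver returns a point $y(x)\in Y$ with

$$
h(x)-\omega\le c(x,y(x))\le h(x). \tag{2.1}
$$

We write $h^+=\max\{h,0\}$ and $c^+=\max\{c,0\}$. The improvement function at a center $\hat x\in X$ is

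$$
H_{\hat x}(x)=\max\{f(x)-f(\hat x),\,h(x)\},
$$

so that $H_{\hat x}(\hat x)=h^+(\hat x)$.

### 2.2 Bundle information

An *objective cut* at $u\in X$ and a *constraint cut* at $(u,y)\in X\times Y$ are, respectively, the affine functions

$$
x\mapsto f(u)-f(\hat x)+\langle g_f,x-u\rangle,\qquad
x\mapsto c(u,y)+\langle g_c,x-u\rangle,
$$

where $g_f\in\partial f(u)$ and $g_c\in\partial_xc(u,y)$ come from the oracle. A *bundle* is a finite nonempty collection of cuts. Their maximum is the model $M$, which is $L$-Lipschitz and satisfies $M\le H_{\hat x}$ on $X$. For $\mu>0$, put

$$
z=\operatorname*{argmin}_{x\in X}\Big\{M(x)+\frac\mu2\|x-\hat x\|^2\Big\},\qquad d=z-\hat x,\qquad r=M(z). \tag{2.2}
$$

The standard optimality condition for (2.2) (see [14]) provides a convex combination $A$ of the cuts active at $z$, with gradient $G$, and a vector $\alpha$ in the normal cone $N_X(z)$, such that

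$$
G+\alpha=-\mu d. \tag{2.3}
$$

Set $m=A(\hat x)$. These are the quantities of [13, (2.16)–(2.17)], with the iteration index omitted.

**Lemma 2.1** *We have*

$$
M(\hat x)-L\|d\|\le r\le m-\mu\|d\|^2,\qquad m\le M(\hat x)\le h^+(\hat x). \tag{2.4}
$$

*In particular, $r\le m$ and $\|d\|\le L/\mu$.*

*Proof* The first inequality is the Lipschitz property of $M$. Since $\hat x\in X$, we have $\langle\alpha,d\rangle\ge0$, so (2.3) gives

$$
r=A(z)=m+\langle G,d\rangle\le m-\mu\|d\|^2.
$$

The last two inequalities in (2.4) are $A\le M\le H_{\hat x}$ evaluated at $\hat x$. Combining all four gives $\mu\|d\|^2\le L\|d\|$. □

## 3 The constrained incremental bundle method

The parameters are $\varepsilon,\eta,\delta_0>0$, $\mu_0,\sigma>1$ and $\iota\in(1/2,1)$. We assume throughout the parameter condition of [13], which reads

$$
\kappa:=\big(\iota-\tfrac12\big)\eta^2-2\mu_0\delta_0>0. \tag{3.1}
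$$

The accuracy and the descent parameter are always determined from $\mu$ by $\omega=\eta^2/(4\mu)$ and $\delta=\mu_0\delta_0/\mu$. Hence

$$
(4\iota-2)\omega-2\delta=\kappa/\mu,\qquad 0<\delta<\omega. \tag{3.2}
$$

In [13] the initial accuracy $\omega_0$ must also be smaller than $\varepsilon$. Our proofs do not need this.

**Algorithm 1** (Pang, Lv and Wang [13])

**Step 0 (Initialization).** Choose $x^0\in X$ and $y^0\in Y$. Set $\hat x=x^0$ and $\mu=\mu_0$. Form the bundle from the objective cut at $x^0$ and the constraint cut at $(x^0,y^0)$.

**Step 1 (Subproblem).** Compute $z,d,r,m,G,\alpha$ as in Sect. 2.2. If $\|G+\alpha\|>\eta$, go to Step 3.

**Step 2 (Stop or reset).** Compute $y(\hat x)$, and stop if

$$
c^+(\hat x,y(\hat x))\le m+\varepsilon-\omega. \tag{3.3}
$$

Otherwise make a *reset*: discard any cuts, include the objective cut at $\hat x$ and the constraint cut at $(\hat x,y(\hat x))$, replace $\mu$ by $\sigma\mu$, and go to Step 1.

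**Step 3 (Null step tests).** If

$$
f(z)-f(\hat x)>\iota r+(1-\iota)m+\delta, \tag{3.4}
$$

add the objective cut at $z$ and go to Step 1. Otherwise compute $y(z)$. If

$$
c(z,y(z))>\omega+\delta, \tag{3.5}
$$

add the constraint cut at $(z,y(z))$ and go to Step 1. Either outcome is a *null step*. If neither test holds, go to Step 4.

**Step 4 (Serious step).** Set $\hat x=z$. Form a bundle for the new center that includes the objective cut at $z$ and the constraint cut at $(z,y(z))$. Go to Step 1.

We have written (3.4) in the form analysed in [13, Lemmas 4.1, 4.2 and 4.6]. As in the published algorithm, Step 4 leaves $\mu$ unchanged. The final proof in [13] can also be read as restoring $\mu=\mu_0$ at each serious step. Lemmas 4.1–4.3 and Theorem 4.1 below cover both readings.

Whenever Step 3 is entered, (2.3) gives $\mu\|d\|^2>\eta^2/\mu=4\omega$. By (2.4), we then have

$$
r<m-4\omega\le h^+(\hat x)-4\omega. \tag{3.6}
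$$

## 4 Convergence results

The three lemmas treat serious steps, resets and null steps in turn.

**Lemma 4.1** *A serious step decreases $f+h^+$ by at least $\kappa/\mu$.*

*Proof* Both (3.4) and (3.5) fail. By (3.6) and (2.1), respectively,

$$
f(z)\le f(\hat x)+h^+(\hat x)-4\iota\omega+\delta,\qquad h^+(z)\le2\omega+\delta.
$$

Add these inequalities and use (3.2). □

**Lemma 4.2** *Let $C=\big(L\eta+(1+\sigma)\eta^2/4\big)/\varepsilon$. Throughout the run, $\mu\le\bar\mu:=\sigma\max\{\mu_0,C\}$.*

*Proof* Only resets increase $\mu$, and the first one occurs at $\mu=\mu_0$. It suffices to show that every later reset occurs at a value $\mu<C$.

At such an iteration, the bundle still contains the two cuts at $\hat x$ inserted by the most recent reset or serious step. The constraint cut was computed with error at most $\sigma\omega$, so $M(\hat x)\ge h^+(\hat x)-\sigma\omega$. Also $\|d\|\le\eta/\mu$, because Step 2 was entered. Now (2.4) and the failure of (3.3) give

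$$
h^+(\hat x)-\sigma\omega-L\eta/\mu\le m<h^+(\hat x)+\omega-\varepsilon.
$$

Since $\omega=\eta^2/(4\mu)$, this yields $\mu<C$. □

**Lemma 4.3** *There cannot be infinitely many consecutive null steps whose new cuts $\ell$ all satisfy*

$$
\ell(z)>r+\delta. \tag{4.1}
$$

*Proof* Suppose there are, and index them by $i$. Then $\hat x,\mu,\delta$ are fixed and no cut is deleted. The objective cut at $\hat x$ ensures $M(\hat x)\ge0$, so Lemma 2.1 gives $\|z_i-\hat x\|\le L/\mu$ and $-L^2/\mu\le r_i\le h^+(\hat x)$. Thus $(z_i,r_i)$ has a convergent subsequence. For $i<j$, however,

$$
r_j\ge\ell_i(z_j)>r_i+\delta-L\|z_j-z_i\|.
$$

Letting $i,j\to\infty$ along the subsequence gives $\delta\le0$, a contradiction. □

We can now prove the main result.

**Theorem 4.1** *Suppose that Assumption 1 and (3.1) hold. Every run of Algorithm 1 has finitely many serious steps and resets, and one of the following occurs.*

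(i) *The algorithm stops after finitely many iterations at a center $\hat x$ with*

$$
\|G+\alpha\|\le\eta\qquad\text{and}\qquad H_{\hat x}(\hat x)-m\le\varepsilon. \tag{4.2}
$$

(ii) *From some iteration on, it makes only null steps, at a center with $h(\hat x)>5\omega$.*

*In particular, (i) occurs if (1.2), or merely $h(\hat x)\le5\omega$, holds whenever Step 3 is entered.*

*Proof* By Lemmas 4.1 and 4.2, every serious step decreases $f+h^+$ by at least $\kappa/\bar\mu$. This function is bounded below on $X$, so there are finitely many serious steps. Afterwards $\mu$ never decreases and each reset multiplies it by $\sigma$. By Lemma 4.2, there are finitely many resets.

An infinite run therefore ends with consecutive null steps, with $\hat x$ and $\omega$ fixed. Suppose that $h(\hat x)\le5\omega$. Then $r<\omega$ by (3.6), so (3.5) implies (4.1). Test (3.4) also implies (4.1), because $r\le m$. This contradicts Lemma 4.3, so every infinite run satisfies (ii).

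A finite run ends in Step 2, where $\|G+\alpha\|\le\eta$. By (2.1) and (3.3),

$$
H_{\hat x}(\hat x)=h^+(\hat x)\le c^+(\hat x,y(\hat x))+\omega\le m+\varepsilon.
$$

This is (i). The last assertion follows from $2\omega+\delta<5\omega$. □

*Remark 1* Case (ii) can be excluded in advance. Suppose that $h(x^0)\le5\omega_0$, $c(x^0,y^0)\ge h(x^0)-\omega_0$ and $\mu_0\ge C$. The estimate in the proof of Lemma 4.2 then applies to the first reset as well, so no reset occurs. Hence every center satisfies $h(\hat x)\le5\omega$.

*Remark 2* The bundle update in Step 4 is not spelled out in [13], although its Lemma 4.4 uses the objective cut at the new center. That cut alone suffices for Theorem 4.1. It gives $M(\hat x)\ge0\ge h^+(\hat x)-3\omega$ after a serious step, so Lemma 4.2 holds with $\max\{\sigma,3\}$ in place of $\sigma$ in the definition of $C$.

Case (ii) arises because (3.5) can reject a trial point without improving the model. The remedy is to replace (3.5) by

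$$
c(z,y(z))>\max\{\omega,r\}+\delta. \tag{4.3}
$$

This needs no extra oracle call. By (3.6), it is the same test as (3.5) whenever $h(\hat x)\le5\omega$.

**Theorem 4.2** *Suppose that Assumption 1 and (3.1) hold. Run Algorithm 1 with (4.3) in place of (3.5), leaving $\mu$ unchanged in Step 4. For every $x^0\in X$ and $y^0\in Y$, it stops after finitely many iterations, and (4.2) holds.*

*Proof* Lemmas 4.2 and 4.3 and the derivation of (4.2) do not depend on the constraint test. Suppose that the run is infinite. Since $\mu$ never decreases, Lemma 4.2 shows that the resets end, after which $\mu,\omega,\delta$ are constant. Every null step now satisfies (4.1), so infinitely many serious steps follow. At each of them, (2.1), (3.2) and (3.6) give

$$
h^+(z)\le\max\{\omega,r\}+\delta+\omega\le\max\{3\omega,\ h^+(\hat x)-2\omega\}.
$$

Thus $h^+(\hat x)\le3\omega$ from some iteration on. From then on (4.3) coincides with (3.5), and Lemma 4.1 drives $f+h^+$ to $-\infty$, a contradiction. □

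## 5 A nonterminating example

We finally show that case (ii) of Theorem 4.1 can occur.

*Example 1* Let $X=[-3,3]$, $Y=[0,1]$ and

$$
f(x)=-8x,\qquad c(x,y)=16xy-20(1-y).
$$

Then $h(x)=\max\{16x,-20\}$, and Assumption 1 holds with $L=16$. Let the inner solver be exact, and take

$$
\eta=4,\quad \mu_0=4,\quad \iota=\tfrac34,\quad \delta_0=\tfrac14,\quad \varepsilon=\tfrac32,\quad \sigma=100.
$$

Here $\kappa=2$ and $\omega_0=1<\varepsilon$, so all the parameter requirements of [13] are met. Start from $x^0=-31/16$ and $y^0=0$, where $c(x^0,y^0)=h(x^0)=-20$.

Table 1 lists the first three iterations. All trial points are interior to $X$, so $\alpha=0$, and each row can be checked from $G=-\mu d\in\partial M(z)$.

**Table 1** Iterates of Algorithm 1 for Example 1

| Iteration | $\hat x$ | $\mu$ | $M(\hat x+t)$ | $d$ | $G$ | $r$ | $m$ | Outcome |
|---|---|---|---|---|---|---|---|---|
| 1 | $-31/16$ | $4$ | $\max\{-8t,-20\}$ | $2$ | $-8$ | $-16$ | $0$ | serious step |
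| 2 | $1/16$ | $4$ | $\max\{-8t,1+16t\}$ | $-1/24$ | $1/6$ | $1/3$ | $49/144$ | reset |
| 3 | $1/16$ | $400$ | $\max\{-8t,1+16t\}$ | $-1/25$ | $16$ | $9/25$ | $1$ | null step |

In iteration 1, $|G|>\eta$. Both null step tests fail, since $-16\le-12+\frac14$ and $h(z)=1\le\frac54$.

In iteration 2, $|G|\le\eta$. The stopping test fails, since $1>\frac{49}{144}+\frac12$. The reset gives $\omega=\frac1{100}$ and $\delta=\frac1{400}$, while $h(\hat x)=1$. This is where (1.2) is lost.

In iteration 3, $|G|>\eta$. Test (3.4) fails, since $\frac8{25}\le\frac{27}{100}+\frac14+\frac1{400}$. Test (3.5) holds, since $h(z)=\frac9{25}>\frac1{80}$. The new cut is $x\mapsto16x$, which is already in the bundle. The center, the model and the parameters are unchanged, so iteration 3 repeats forever.

The only serious step occurs at $\mu=\mu_0$, so the example applies to both readings of Step 4. Thus [13, Theorem 4.1] requires either a restriction, as in Theorem 4.1, or a change to the method, as in Theorem 4.2.
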